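# The Length of Cryptographic Primitives Based on Hard Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Furst, Kearns and Lipton built pseudorandom generators, one-way functions and private-key cryptosystems from any class of boolean functions that is hard to learn on average. Their generator and one-way function carry an entire training sample. For functions with $r$-bit representations and $n$-bit inputs, this takes at least about $rn$ bits. We ask whether the sample can be compressed, or derived from a shorter string.

We show that for black-box constructions it cannot. Every one-way function, bit generator or pseudorandom function obtained in this way needs an input, seed or key of $(1-o(1))rn$ bits. If the class is only assumed hard to learn with classification noise of rate $\eta$, the bound becomes $(1-o(1))rn/(1-\mathcal H(\eta))$. Both bounds are tight, including the constant, and they hold for constructions and reductions of arbitrary adaptivity. We also bound the length of ciphertexts.

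Finally, we give an oracle relative to which some class is exponentially hard to learn, while every polynomial time function on $s$ bits can be inverted in time $2^{O(\sqrt s)}$. The square root is optimal.

## 1 Introduction and Motivation

Suppose that a class of boolean functions on $\{0,1\}^n$, each described by $r$ bits, is hard to predict from uniformly random examples. Blum, Furst, Kearns and Lipton [4] showed that the map

$$(f,x_1,\ldots,x_m)\mapsto(x_1,\ldots,x_m,f(x_1),\ldots,f(x_m))$$

is then a pseudorandom generator. It expands only when $m>r$, so a secret of $r$ bits leads to a seed of about $rn$ bits. Their generator based on noisy parity functions, where $r=n$, has a seed of about $n^2/(1-\mathcal H(\eta))$ bits. Here $\eta$ is the noise rate and $\mathcal H$ is the binary entropy. Their cryptosystem sends an $n$-bit example for every message bit. Later constructions from such classes, now also called weak pseudorandom functions, continue to store random inputs in the key [17, 6].

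This looks wasteful. One might try to take the $x_i$ from a small sample space, to produce them with the hard functions themselves, or to hash the sample down. We show that no such method saves even a constant fraction of the length. Put

$$\Lambda=\frac{rn}{1-\mathcal H(\eta)},$$

so that $\Lambda=rn$ when there is no noise. We prove the following.

- In any black-box construction from a class that is hard to weakly predict at noise rate $\eta$, the seed of a bit generator and the key of a pseudorandom function have length at least $(1-o(1))\Lambda$. So do both the input and the output of a one-way function. Length $(1+\zeta)\Lambda$ suffices for every constant $\zeta>0$.

- A black-box cryptosystem with an $r$-bit key must lengthen a $u$-bit message by $\Omega(n\min(u,r))$ bits. This is tight in the noise-free case. For $u=o(r)$ the bound is $(1-o(1))un$, so sending one example per bit is asymptotically optimal.

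- Relative to an oracle, some class with $r=n$ needs time $2^{\Omega(n)}$ to predict, yet every polynomial time function on $s$ bits can be inverted in time $2^{O(\sqrt s)}$. Relative to the same oracle, *every* polynomial time class with $s$-bit representations and inputs can be learned on average with membership queries in time $2^{O(\sqrt s)}$.

As in [4], our lengths count public bits along with secret ones. If public randomness is free, as in the accounting of Herzberg and Luby [12], then the $x_i$ cost nothing. Our bounds also concern generic constructions. They leave room for a shorter generator that uses the algebra of a particular class, such as the parity functions. Lastly, [4] obtains a one-way function from the weaker assumption that prediction with error $\epsilon$ is hard, using a further factor of $1/\epsilon$ in length. Our bound applies under that assumption too, but we do not determine whether the further factor is needed.

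### 1.1 The Difficulty of Bounding Length

Black-box lower bounds originate with Impagliazzo and Rudich [14]. Most bounds on efficiency concern the number of calls to the underlying primitive [8, 13]. Others apply to constructions of a restricted form. These include the bounds of Miles and Viola [16] on expansion, and of Pietrzak and Sjödin [18] on extending the range of weak pseudorandom functions. Beimel, Malkin and Mazor [2] and Alon, Dinur and Venkitasubramaniam [1] give bounds for pseudorandom functions built from generators. The former also bound key length, in a setting where linear length suffices. Lin, Trevisan and Wee [15] prove an additive bound on input length for hardness amplification. For primitives built from hard learning problems, we know of no earlier lower bound on length that is superlinear in $r+n$.

It is not enough to observe that a short seed cannot hold a full sample. The output of the construction may depend on the labels of many more points than the seed can describe. The reduction may also consult its adversary many times, choosing a different part of the sample each time. We must exhibit an adversary that breaks the construction and is useless under every such strategy.

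Our adversary inverts by exhaustive search, in the tradition of Simon's oracle [21]. We analyze it by a coupling, as Bitansky and Degwekar [3] do for collision finders. In each trial of the search, a small random part of the class is replaced by fresh functions. This makes every answer insensitive to almost all members of the class. (The adversary of [1] is blurred for a similar purpose, by a random threshold.) We then show that a random sample is not enough to find a query that is sensitive to the target function. This step uses heavy points, an idea going back to [14], and it is where the product $rn$ appears. The same product occurs in the memory bounds for learning of Raz [19] and of Garg, Raz and Tal [7], but our learners have unlimited memory.

## 2 Preliminaries

### 2.1 Learning Models

We represent a class by a *table* $F:\{0,1\}^r\times\{0,1\}^n\to\{0,1\}$. Its *row* $\sigma$ is the function $F(\sigma,\cdot)$. The target is a uniformly chosen row, and inputs are uniform. Any other samplable distribution on targets is covered by letting $\sigma$ be the coins of the sampler. A *random table* has independent uniform entries. Logarithms are in base 2.

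Fix a noise rate $0\le\eta<1/2$. A *noisy example* of a function $f$ is a pair $\langle x,\ell\rangle$, where $x$ is uniform and $\ell$ is $f(x)$, flipped independently with probability $\eta$.

**Definition 1** *A predictor $M$ receives noisy examples of a uniformly chosen row $\sigma$ of $F$, and a uniform test input $\tilde x$. Its* bias *is*

$$\beta=2\Pr[M\text{ outputs }F(\sigma,\tilde x)]-1.$$

*It is* $T$-bounded *if it uses at most $T$ examples and $T$ oracle queries. Its computation is otherwise unlimited.*

The predictor always has $F$ as one of its oracles, so it can evaluate any row that it names. The bias is defined with all oracles fixed. When the oracles are random, $\beta$ is a random variable.

### 2.2 Black-Box Constructions

We use fully black-box constructions [20], stated at each input length. We say what it means to *break* each primitive when we come to it.

**Definition 2** *A* black-box construction *of a primitive at noise rate $\eta$ has two parts for each $n$. The first is an implementation of the primitive, with inputs and outputs of polynomial length, that makes polynomially many queries to a table $F$. The second is a $\mathrm{poly}(n)$-bounded predictor $M$, called the* reduction. *There must be a polynomial $p$ such that, for all large $n$, all $F$, and all functions $A$ that break the primitive built from $F$, the bias of $M^{F,A}$ satisfies $|\beta|\ge1/p(n)$.*

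The algorithms may depend arbitrarily on $n$, but receive no advice about $F$ or $A$. In asymptotic statements, $\eta$ is constant and $r=r(n)$ is polynomially bounded with $r=\omega(\log n)$. Section 4 treats constructions that use tables of many sizes at once.

## 3 General Results

We first define the adversary and show that it inverts every function with a small range. We then show that it does not help in prediction. The lower bounds follow from these two facts.

### 3.1 An Inverter Based on Patched Tables

Let $G$ be a deterministic algorithm that makes at most $q$ queries to a table. Its input $w$ is drawn from a fixed distribution on a finite set. Let $R_F$ be the size of the range of $G^F$.

**Definition 3** *A* patch *of rate $\gamma$ selects each row index independently with probability $\gamma$, and assigns an independent random function to each selected index. A* trial *consists of an input $w$ and an independent patch. Its* outcome under $F$ *is the output of $G$ on $w$ when the selected rows of $F$ are overwritten by the patch.*

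*The* $(\gamma,N)$-inverter *for $G$ has an independent list of $N$ independent trials for each possible output $y$. On query $y$, the oracle $I^F$ returns the input $w$ of the first trial in the list for $y$ whose outcome under $F$ is $y$. If there is none, it returns $\bot$.*

The lists are drawn once, independently of $F$. After that, $I^F$ is a fixed function.

**Lemma 1** *Let $q\gamma\le1/2$, fix any $F$, and let $y=G^F(w)$. The probability, over $w$ and the lists, that $I^F(y)$ is not a preimage of $y$ under $G^F$ is at most $2q\gamma+2R_F/N$.*

**Proof:** First let the lists be infinite. Attach an independent patch to $w$, and let $y'$ be the outcome of this trial. The computation $G^F(w)$ reads at most $q$ rows, so $\Pr[y'\ne y\mid w]\le q\gamma$. By rejection sampling, $(I^F(y'),y')$ has the same distribution as $(w,y')$. Hence $I^F(y')$ fails to be a preimage of $y'$ with probability at most $q\gamma$. Replacing $y'$ by $y$ adds at most $q\gamma$.

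Now cut the lists off at $N$. For each $z$ we have $\Pr[y'=z]\ge\Pr[y=z]/2$. Since $(1-a)^N\le1/(aN)$ for $0<a\le1$, the cutoff changes the answer with probability at most

$$\sum_{z:\ \Pr[y=z]>0}\frac{\Pr[y=z]}{N\Pr[y'=z]}\le\frac{2R_F}N.\qquad\Box$$

### 3.2 Hardness for Weak Prediction in the Presence of the Inverter

For $0<\alpha<1$, define $c_\alpha$ by

$$2^{\alpha c_\alpha}=\left(\frac{(2-2\eta)^{1/(1-\alpha)}+(2\eta)^{1/(1-\alpha)}}2\right)^{1-\alpha}.$$

This is the Rényi divergence of order $1/(1-\alpha)$ of a coin of bias $\eta$ from a fair coin. Thus $0<c_\alpha\le1$, and $c_\alpha\to1-\mathcal H(\eta)$ as $\alpha\to0$. If $\eta=0$, then $c_\alpha=1$.

Throughout this subsection, $\lambda\ge3$ is an integer, $T=2^\lambda$, $L\ge0$, and

$$n\ge5\lambda,\qquad L+2r\le\frac{(r-6\lambda/\alpha)(n-3\lambda)}{c_\alpha}.\tag{1}$$

These conditions imply $r>6\lambda$.

Let $\rho:\{0,1\}^n\to\{0,1\}$ be a uniformly random function. Call $U(\rho)$ *local* if it is a nonnegative linear combination of indicators of events, each of which fixes the values of $\rho$ on at most $T$ points. Informally, the next lemma says that a sample is unlikely to make any member of a large family of rare local events probable.

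**Lemma 2** *Let $\{U_y\}$ be a finite family of local functions. Suppose their means $\mu_y$ satisfy $\mu_y\le2^{2\lambda-r}$ and $\sum_y\mu_y\le2^L$. Let $S$ consist of $T$ noisy examples of $\rho$. With probability at least $1-2^{-2\lambda}$, either $S$ repeats an input, or*

$$\mathbf E[\min(1,U_y(\rho))\mid S]\le2^{-3\lambda}\quad\text{for all }y.$$

**Proof:** For each $y$ we separate the examples into light and heavy ones. The light ones together raise the mean of $U_y$ by a constant factor. The heavy ones are too few to matter.

Write $S=\langle x_1,\ell_1\rangle,\ldots,\langle x_T,\ell_T\rangle$. Fix $y$, and write $U_y=\sum_C\omega_C\mathbf 1_C$ with $\omega_C\ge0$. We define product distributions $\pi_0,\ldots,\pi_T$ on functions, starting with the uniform distribution $\pi_0$. Call $x$ *heavy* at step $i$ if

$$\sum_{C\text{ fixes the value at }x}\omega_C\,\pi_{i-1}(C)>\frac1T\,\mathbf E_{\pi_{i-1}}U_y.$$

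Each $C$ fixes at most $T$ values, so at most $T^2$ points are heavy. Let $Z_y$ be the set of steps $i$ at which $x_i$ is heavy.

If $x_i$ is heavy or has appeared before, put $\pi_i=\pi_{i-1}$. Otherwise, change the marginal at $x_i$ so that the value there is $\ell_i$ with probability $1-\eta$. This at most doubles the probability of each $C$ that fixes the value at $x_i$, and leaves the others alone. Therefore

$$\mathbf E_{\pi_T}U_y\le(1+1/T)^T\mu_y\le e\mu_y.\tag{2}$$

Put $b=n-3\lambda$. The heavy points at step $i$ are determined by the earlier examples. Given those examples, $x_i$ is heavy with probability at most $T^2/2^n=2^{-b}/T$. It follows that $\mathbf E\,2^{b|Z_y|}\le(1+1/T)^T\le e$. By Markov's inequality, with probability at least $1-2^{-2\lambda}$,

$$\sum_y\mu_y2^{b|Z_y|}\le2^{L+2\lambda+2}.\tag{3}$$

Fix an $S$ that satisfies (3) and has distinct inputs. Given $S$, the values of $\rho$ are independent. The value at $x_i$ is $\ell_i$ with probability $1-\eta$, and all other values are uniform. The density of this distribution with respect to $\pi_T$ is

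$$D=\prod_{i\in Z_y}d_i,\qquad d_i=\begin{cases}2-2\eta&\text{if }\rho(x_i)=\ell_i,\\2\eta&\text{otherwise.}\end{cases}$$

Under $\pi_T$, these $d_i$ are independent and take their two values with equal probability. We use $\min(1,U)\le U^\alpha$, Hölder's inequality and (2) to obtain

$$\mathbf E[\min(1,U_y)\mid S]\le(\mathbf E_{\pi_T}U_y)^\alpha\left(\mathbf E_{\pi_T}D^{1/(1-\alpha)}\right)^{1-\alpha}\le\left(e\mu_y2^{c_\alpha|Z_y|}\right)^\alpha.$$

Let $\phi=c_\alpha/b$, which is less than 1. By the bound on $\mu_y$, then (3), and then (1),

$$\mu_y2^{c_\alpha|Z_y|}=\mu_y^{1-\phi}\left(\mu_y2^{b|Z_y|}\right)^\phi\le2^{2\lambda-r+\phi(L+r+2)}\le2^{2\lambda-6\lambda/\alpha}.$$

Since $e\,2^{2\lambda}\le2^{3\lambda/\alpha}$, the conditional expectation is at most $2^{-3\lambda}$. □

We state the main theorem for several inverters at once, since Section 4 needs this form.

**Theorem 3** *Assume (1). Let $G_1,\ldots,G_J$ each make at most $T$ queries to a table. Let $I_j$ be a $(\gamma_j,N_j)$-inverter for $G_j$, where all lists are independent, $\gamma_j\ge1/T$, and $\sum_jN_j\le2^L$. Let $F$ be a random table. Then every $(T/4)$-bounded predictor with oracles $F,I_1^F,\ldots,I_J^F$ satisfies*

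$$\mathbf E[\beta^2]\le2^{-\lambda},$$

*where the expectation is over $F$ and the lists.*

**Proof:** We first show that $|\mathbf E\beta|\le2^{-\lambda}$ for every $T$-bounded $M$. We may assume that $M$ never repeats a query. We regard the index $j$ as part of an inverter query $y$, and write $G,\gamma,N$ for the corresponding algorithm and parameters.

Draw independently a random table $F$, the lists, a uniform index $\sigma$ and a random function $\rho$. Let $F^*$ be $F$ with row $\sigma$ replaced by $\rho$. Let $S$ consist of $T$ noisy examples of $\rho$, and let $\tilde x$ be uniform. We run $M$ twice on $(S,\tilde x)$, with the same coins and the same lists. The *real run* uses the table $F^*$ in all oracles, and the *decoy run* uses $F$. The table $F^*$ is uniform and independent of $\sigma$. So the real run is the experiment of Definition 1, with correct answer $\rho(\tilde x)$. We show that the two runs almost always agree.

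*One inverter query.* Fix $F$ and a query $y$. Define the following probabilities over one trial.

- $a$ is the probability that the outcome under $F$ is $y$.
- $a_\sigma$ is the probability that the outcome under $F$ is $y$ and the computation reads row $\sigma$.
- $g_\sigma(\rho)$ is defined like $a_\sigma$, except that row $\sigma$ is overwritten by $\rho$ after the patch is applied.

A computation reads at most $T$ rows. Also, with probability $\gamma$ the patch itself puts a random function in row $\sigma$. Hence, for uniform $\rho$,

$$\sum_\sigma a_\sigma\le Ta,\qquad\gamma\,\mathbf E_\rho\,g_\sigma(\rho)\le a_\sigma.\tag{4}$$

Fix $\sigma$ and $\rho$ for the moment. Call a trial *discordant* if exactly one of its outcomes under $F$ and $F^*$ is $y$. In a discordant trial, row $\sigma$ is unpatched and both computations read it. So a trial is discordant with probability at most $a_\sigma+g_\sigma(\rho)$.

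If $I^F(y)\ne I^{F^*}(y)$, then the first trial that has outcome $y$ under either table is discordant. Over the list for $y$, this has probability at most $\nu(a_\sigma+g_\sigma(\rho))$, where

$$\nu=\sum_{i=0}^{N-1}(1-a)^i.$$

Note that $\nu\le N$ and $\nu a\le1$. Define

$$U_y(\rho)=\nu\,2^{-r}\sum_\sigma g_\sigma(\rho).$$

Averaging over $\sigma$ and using (4), we get, for every $\rho$,

$$\Pr_{\sigma,\text{ list for }y}\left[I^F(y)\ne I^{F^*}(y)\right]\le T2^{-r}+\min(1,U_y(\rho)).\tag{5}$$

For every $F$, the family $\{U_y\}$ meets the hypotheses of Lemma 2. Once $\sigma$ and the trial are fixed, the event defining $g_\sigma(\rho)$ is decided by at most $T$ adaptive queries to $\rho$, so $U_y$ is local. By (4), $\mu_y\le\nu2^{-r}Ta/\gamma\le2^{2\lambda-r}$. For each $j$, $\sigma$ and $\rho$, the values $g_\sigma(\rho)$ sum to at most 1 over the outputs $y$ of $G_j$. Hence $\sum_y\mu_y\le\sum_jN_j\le2^L$.

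*The whole run.* Call $(F,S,\tilde x)$ *good* if $x_1,\ldots,x_T,\tilde x$ are distinct and the inequality of Lemma 2 holds for all $y$. The pair $(\rho,S)$ is independent of $F$. So the triple fails to be good with probability at most $2^{-2\lambda}+T^22^{-n}\le2^{1-2\lambda}$.

Fix a good triple and the coins of $M$. The decoy run now depends only on the lists, and $\rho(\tilde x)$ is a uniform bit independent of them. So the decoy run is correct with probability exactly $1/2$.

The runs agree unless some query of the decoy run has different answers under $F$ and $F^*$. Consider its $i$th query, and condition on the lists used by its earlier queries. This determines the $i$th query. The index $\sigma$, the function $\rho$ and the unused lists remain independent. The function $\rho$ has its conditional distribution given $S$, and the others have their original distributions.

A table query therefore has different answers with probability at most $2^{-r}$. For an inverter query, (5) and goodness bound this probability by $T2^{-r}+2^{-3\lambda}$. Both bounds are at most $2^{1-3\lambda}$. Summing over the $T$ queries and adding the probability of a bad triple gives

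$$\left|\Pr[\text{the real run is correct}]-1/2\right|\le2^{2-2\lambda}.$$

Thus $|\mathbf E\beta|\le2^{3-2\lambda}\le2^{-\lambda}$.

*The second moment.* We use a standard device for fixing the sign of an advantage (see [5]). Let $M$ be $(T/4)$-bounded. A new predictor $M'$ chooses a row of its own, creates an independent prediction problem with $T/4+1$ table queries, and tests $M$ on it. It then runs $M$ on the actual problem, and complements the answer if $M$ failed the test. For every choice of oracles, the bias of $M'$ is the square of the bias of $M$. Since $M'$ is $T$-bounded, the theorem follows. □

### 3.3 Lower Bounds for One-Way Functions and Bit Generators

We say that $A$ breaks a one-way function if it finds a preimage of the image of a random input with probability at least $1/4$. It breaks a bit generator if it distinguishes the output from a uniform string with advantage at least $1/4$. For a pseudorandom function with $s$-bit keys, we assume as usual that the domain has more than $s$ points. We say that $A$ breaks it if it distinguishes the values at the first $s+1$ points from uniform values with advantage at least $1/4$. A reduction for the standard security definitions must in particular handle these adversaries.

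**Theorem 4** *In any black-box construction at noise rate $\eta$, each of the following is at least $(1-o(1))\Lambda$:*

1. *the input length and the output length of a one-way function;*
2. *the seed length of a pseudorandom bit generator;*
3. *the key length of a pseudorandom function.*

*For $\eta=0$, each is at least $rn-O((r+n)\log n)$.*

**Proof:** Let $G$ be the one-way function, the generator, or the map that lists the first $s+1$ values of the pseudorandom function. Suppose that the length in question is at most $(1-\zeta)\Lambda$ for some constant $\zeta>0$ and infinitely many $n$. For these $n$ we have $R_F\le2^{(1-\zeta)\Lambda}$ for every $F$.

Choose a constant $\alpha$ with $c_\alpha\le(1+\zeta/4)(1-\mathcal H(\eta))$, and put

$$\lambda=\left\lceil\sqrt{\min(r,n)\log n}\right\rceil,\qquad L=\lfloor(1-\zeta/2)\Lambda\rfloor.$$

Then $\lambda=\omega(\log n)$ and $\lambda=o(\min(r,n))$, so (1) holds for large $n$. Take a random table $F$ and the $(2^{-\lambda},2^L)$-inverter $I$ for $G$. By Lemma 1, inversion fails with probability $o(1)$.

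For a one-way function, let $A=I^F$. In the other two cases, let $A$ accept $y$ exactly when $I^F(y)$ is a preimage of $y$ under $G^F$. This test accepts at most half of all strings. In every case the expected success probability or advantage of $A$ is at least $1/2-o(1)$. Since this quantity never exceeds 1, the function $A$ breaks the primitive with probability at least $1/5$ over $F$ and the lists.

A query to $A$ can be answered with polynomially many queries to $F$ and $I^F$. So Theorem 3 applies to the reduction $M^{F,A}$. By Markov's inequality, its bias satisfies $|\beta|\le2^{-\lambda/4}$ with probability at least $1-2^{-\lambda/2}$. Hence there are $F$ and $A$ such that $A$ breaks the primitive and $|\beta|\le2^{-\lambda/4}=n^{-\omega(1)}$. This contradicts Definition 2.

For $\eta=0$, take instead $\alpha=1/2$, $\lambda=\lceil K\log n\rceil$ and $L=(r-12\lambda)(n-3\lambda)-2r$. Here $K$ is a constant that is large compared with the degrees of the polynomials in Definition 2. The same argument rules out every length up to $L-\lambda=rn-O((r+n)\log n)$. □

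For comparison, the noise-free generator of [4] has seed length $rn+r+n$. Note also that the bound on the output of a one-way function holds however long its input is.

### 3.4 A Lower Bound for Private-Key Cryptosystems

Consider a cryptosystem with $k$-bit keys, $u$-bit messages and $(u+v)$-bit ciphertexts. We call $v$ the *overhead*. Key generation and encryption may use any polynomial number of random bits. Decryption is deterministic, and errs with negligible probability when the table and the message are random.

An adversary names two sequences of messages. It breaks the system if it distinguishes their encryptions under a random key with advantage at least $1/4$. This is a special case of a chosen message attack.

**Theorem 5** *Any black-box construction of a cryptosystem at noise rate $\eta$ satisfies*

$$k+v\left\lceil\frac{k+1}u\right\rceil\ge(1-o(1))\Lambda.$$

**Proof:** Let $j=\lceil(k+1)/u\rceil$, and suppose that $k+jv\le(1-\zeta)\Lambda$ for infinitely many $n$. For a sequence $\mathbf m$ of $j$ messages, let $G_{\mathbf m}$ use its input as coins to generate a key and encrypt $\mathbf m$. It outputs the $j$ ciphertexts if they decrypt correctly under that key, and a special symbol otherwise.

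Fix $F$. A key and a sequence of ciphertexts decrypt to only one $\mathbf m$. So the average over $\mathbf m$ of the size of the range of $G_{\mathbf m}^F$ is at most

$$1+\frac{2^k\,2^{j(u+v)}}{2^{ju}}=1+2^{k+jv}.$$

Choose $\mathbf m$, $\mathbf m'$ and $F$ independently and uniformly. Let $I$ be the inverter for $G_{\mathbf m}$, with parameters chosen from $\zeta$ as in Theorem 4. The adversary names $\mathbf m$ and $\mathbf m'$, and accepts $y$ exactly when $I^F(y)$ is a preimage of $y$ under $G^F_{\mathbf m}$.

By Lemma 1 and the correctness of decryption, it accepts an encryption of $\mathbf m$ with probability $1-o(1)$. It accepts an encryption of $\mathbf m'$ only if some key decrypts that encryption to $\mathbf m$. The sequence $\mathbf m$ is independent of $F$ and of that encryption, so this has probability at most $2^{k-ju}\le1/2$.

The expected advantage is thus at least $1/2-o(1)$, and the adversary breaks the system with probability at least $1/5$. Theorem 3 applies for each fixed $\mathbf m$ and $\mathbf m'$, so the reduction has negligible bias with probability $1-o(1)$. As before, this contradicts Definition 2. □

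Take $k=r$ and $\eta=0$. The theorem gives $v\ge(1-o(1))un$ when $u=o(r)$, and $v\ge(1-o(1))rn$ when $u>r$. For every $u$, it gives $v\ge(1/2-o(1))\,n\min(u,r)$. The appendix achieves $v=n\min(u,r+1)$.

## 4 An Oracle Separation Based on Exponentially Hard Learning

One can always shorten a seed by using a smaller member of the family of classes, at a cost in security. We now show that no relativizing argument gives a better tradeoff between length and security than [4] does. This covers constructions that use many input lengths together, and relativizing proofs that are not fully black-box.

**Theorem 6** *There is an oracle relative to which both of the following hold.*

1. *There are polynomial time computable tables $F_n$, with $r=n$, against which every probabilistic machine running in time $2^{n/200}$ has $|\beta|\le2^{-n/200}$ for all large $n$, even without noise.*
2. *Every polynomial time computable function can be inverted in time $2^{O(\sqrt s)}$ on all but a negligible fraction of its $s$-bit inputs.*

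**Proof:** The oracle contains independent random tables $F_1,F_2,\ldots$, and a query to $F_n$ has length at least $n$. It also contains inverters $I_{i,s}$ for $s\ge s_0$ and $i\le s$. A query to $I_{i,s}$ must be padded to length at least $2^{\sqrt s}$.

Let $t(s)=2^{\lceil\log s\rceil^2}$. Let $G_{i,s}$ be the $i$th deterministic oracle machine, run for at most $t(s)$ steps on a uniform $s$-bit input. It can reach only the tables $F_m$ with $m\le t(s)$, and the inverters $I_{i',s'}$ with $s'\le\lceil\log s\rceil^4$. Choose $s_0$ so that $\lceil\log s\rceil^4<s$ whenever $s\ge s_0$.

We can now define $I_{i,s}$ by induction on $s$, as the $(t(s)^{-3},2^{2s})$-inverter for $G_{i,s}$. Its patches apply to the rows of all the tables $F_m$ with $m\le t(s)$. They affect only the direct table queries of $G_{i,s}$, while calls to earlier inverters receive their true answers. By induction, $I_{i,s}$ depends on no table $F_m$ with $m>t(s)$.

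For the second claim, fix the tables and the earlier inverters. The proof of Lemma 1 does not use the lengths of the rows, so it applies here. For large $s$, the expected fraction of inputs on which $I_{i,s}$ fails is at most $2t(s)^{-2}+2^{1-s}\le4t(s)^{-2}$. This fraction exceeds $1/t(s)$ with probability at most $4/t(s)$, which is summable over $s$. By the Borel–Cantelli lemma, almost surely it is at most $1/t(s)$ for every $i$ and all sufficiently large $s$. A polynomial time machine halts within $t(s)$ steps for large $s$, so one padded query inverts it.

For the first claim, let $n$ be large and put $\lambda=\lfloor n/30\rfloor$. A predictor running in time $2^{n/200}\le2^{\lambda-2}$ reaches only inverters with $s\le\lambda^2$. Call $I_{i,s}$ *small* if $t(s)<n$. When $s\le\lambda^2$, every inverter called by $G_{i,s}$ is small, because

$$t\left(\lceil\log s\rceil^4\right)\le2^{O((\log\log n)^2)}<n.$$

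Fix all tables other than $F_n$, and the lists of all small inverters. The small inverters become fixed functions, which we build into the predictor and into each $G_{i,s}$. Each remaining $G_{i,s}$ with $s\le\lambda^2$ is now an algorithm making at most $t(s)\le2^\lambda$ queries to $F_n$. We regard the patch on the other tables as a second part of its input. Then $I_{i,s}$ is an inverter in the sense of Definition 3, with that second part omitted from its answers.

These inverters have rates $t(s)^{-3}\ge2^{-\lambda}$, and their parameters $N$ sum to at most $\lambda^42^{2\lambda^2}\le2^{3\lambda^2}$. Condition (1) holds with $r=n$, $\eta=0$, $\alpha=1/2$ and $L=3\lambda^2$. Theorem 3 and Markov's inequality give

$$\Pr\left[|\beta|>2^{-\lambda/4}\right]\le2^{-\lambda/2}.$$

This is summable over $n$, and there are countably many machines. So the first claim also holds almost surely. □

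The square root cannot be improved. Given the first claim, the construction in the appendix yields a one-way function on $s=\Theta(n^2)$ bits with security $2^{\Omega(n)}=2^{\Omega(\sqrt s)}$.

The improved generator of [4] assumes that prediction is hard even with membership queries. The next result shows that a relativizing argument must lose a square root in the exponent to obtain such hardness from hardness with random examples, even if it is free to change the class.

**Corollary 7** *Relative to the same oracle, let $E(\sigma,x)$ be any polynomial time computable class with $\sigma,x\in\{0,1\}^s$, and let $p$ be a polynomial. There is a learner that makes polynomially many membership queries to $E(\sigma,\cdot)$ and runs in time $2^{O(\sqrt s)}$. For uniform $\sigma$, with all but negligible probability, it finds a $\sigma'$ such that $E(\sigma',\cdot)$ has error at most $1/p(s)$ on uniform inputs.*

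**Proof:** We use the following known hitter [9]. From $O(s+\log(1/\delta))$ random bits, one can compute a list of points of $\{0,1\}^s$ in time $\mathrm{poly}(s,1/\epsilon,\log(1/\delta))$. The list meets any fixed set of density at least $\epsilon$ with probability at least $1-\delta$.

Take $\epsilon=1/p(s)$ and $\delta=2^{-2s}$. Consider the function that maps $\sigma$ and a random string $h$ for the hitter to $h$ and the values of $E(\sigma,\cdot)$ on the list. Its input has $O(s)$ bits. The learner chooses $h$, obtains the values by membership queries, and inverts this function by Theorem 6. With all but negligible probability it finds a $\sigma'$ that agrees with $\sigma$ on the list. The probability that any $\sigma'$ of error greater than $\epsilon$ does so is at most $2^s\delta=2^{-s}$. □

## 5 Technical Appendix

The constructions below are routine variants of those in [4]. We include them to show that the lower bounds are attained for an arbitrary class.

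**Theorem 8** *Let $\eta$ be rational and let $0<\zeta\le1$. There are polynomial time black-box constructions at noise rate $\eta$ in which every length named in Theorem 4 is at most $(1+\zeta)\Lambda$ for large $n$. For $\eta=0$, there is also a polynomial time black-box cryptosystem with $r$-bit keys and overhead $n\min(u,r+1)$.*

**Proof:** Suppose that a test distinguishes $m$ noisy examples from $m$ uniformly labeled ones with advantage $\delta$. The hybrid argument of [4, Theorem 1] turns it into a predictor whose bias for the noisy label of a fresh input is $2\delta/m$ in absolute value. Its bias for the true label is larger by a factor of $1/(1-2\eta)$. So noisy examples are pseudorandom, and it remains to produce them from a short seed.

Put $c=1-\mathcal H(\eta)$ and

$$m=\lceil(1+\zeta/2)r/c\rceil,\qquad\xi=\zeta c/16,\qquad h=\lceil(\mathcal H(\eta)+2\xi)m\rceil.$$

We sample the $m$ noise bits from $h$ uniform bits by the interval method [11]. Divide $[0,1)$ into intervals, one for each noise vector in lexicographic order, with lengths equal to the probabilities of the vectors. Read the $h$ bits as a point of $[0,1)$, and find its interval one coordinate at a time.

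Each vector receives its correct probability to within $2^{-h}$. There are at most $2^{(\mathcal H(\eta)+\xi)m}$ vectors of probability at least $2^{-(\mathcal H(\eta)+\xi)m}$. By Hoeffding's inequality, they carry all but $2^{-\Omega(m)}$ of the mass. The statistical error is therefore $2^{-\Omega(m)}$, which is negligible.

The generator maps $\sigma$, the inputs $x_1,\ldots,x_m$ and these $h$ bits to the resulting noisy examples. For large $n$, its output length is $m(n+1)\le(1+\zeta)\Lambda$, and its expansion is

$$m-r-h\ge(c-2\xi)m-r-1\ge\zeta r/4.$$

Since the expansion is $\omega(\log n)$, the generator is also a one-way function. Iterating it and applying [10] gives a pseudorandom function whose key is a single seed.

For the cryptosystem, the key is $\sigma$. If $u\le r+1$, send $u$ fresh inputs, and use their labels as a pad for the message. Security follows because the examples are pseudorandom.

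If $u>r+1$, send $r+1$ fresh inputs and put $\sigma_0=\sigma$. For $i=1,\ldots,u$, split the $r+1$ labels of these inputs under row $\sigma_{i-1}$ into a new index $\sigma_i$ and one bit of the pad. To prove security, first replace the labels under $\sigma$ by random bits in all ciphertexts. In each ciphertext, $\sigma_1$ is then uniform and is used only to label $r+1$ uniform inputs, so its labels can be replaced as well. Continuing in this way makes every pad uniform after polynomially many hybrid steps. □
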